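# How Much Can the Incremental SVD Overestimate? Sharp Bounds on the Computed Singular Values and Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance-based incremental singular value decomposition (SVD) drops small projection residuals and small singular values. Although both operations discard information, the computed singular values can exceed the true ones. We determine by how much. First, for an $m\times n$ matrix of norm at most one and a sufficiently small tolerance $\tau$, the worst-case excess of the computed norm over one has order $\min\{\sqrt n\,\tau,\ (\sqrt n\,\tau)^{1/3},\ m^{1/6}\}$. The norm can therefore be inflated by a factor of order $\min\{m,n\}^{1/6}$, and by no more, whereas either truncation alone allows at most a logarithmic factor. Second, the computed rank $k$ always satisfies $\sigma_1\cdots\sigma_k\ge\tau^k$. For every prescribed spectrum, this bound is attained up to a factor of two in the tolerance. For geometrically decaying singular values the worst-case computed rank is asymptotically twice the numerical rank, and for data of numerical rank one it is unbounded.

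## 1. Introduction

Brand's incremental SVD [2, 3] maintains a low-rank factorization of a matrix $U\in\mathbb R^{m\times n}$ whose columns are seen once. The version used for simulation data, due to Fareed, Singler, Zhang and Shen [8] and accelerated by Zhang [16], chooses the rank by two tests against a tolerance $\tau$. A column within distance $\tau$ of the current subspace is replaced by its projection. Any other column is appended exactly, after which the smallest singular value is dropped if it is below $\tau$. We call these operations *residual truncation* and *singular value truncation*. Applications include PDE-constrained optimization [14] and equations with memory [5].

Existing analyses bound the distance between $U$ and the computed factorization. Fareed and Singler [7] add up the truncation errors in the operator norm. Li, Singler and He [14] and Staykov [15] give bounds of this kind in the Frobenius norm. Zhang [16] obtains the operator-norm bound $(\sqrt n+J_{\mathrm{E2}})\tau$, where $J_{\mathrm{E2}}$ counts the singular value truncations. By Weyl's inequality, these results bound the difference between the true singular values $\sigma_i$ and the computed ones $\tilde\sigma_i$, without regard to its sign.

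The sign matters. With singular value truncation alone, as in [1, 4, 10], one has $\tilde\sigma_i\le\sigma_i$, so every reported singular value is backed by one in the data. The complexity analysis in [16, §3.5] uses a property of this kind for the combined algorithm: it bounds the number of rank increases by the numerical rank of $U$. We therefore ask how large, and how numerous, the computed singular values can be when both truncations are present.

We answer both parts of the question. First, let $\eta^2\le\min\{n\tau^2,\|U\|_F^2\}$ be the sum of the squared norms of the dropped residuals. We prove that
$$
\tilde\sigma_1^6\le 8\sigma_1^6+24\sigma_1^4\eta^2
$$
(Theorem 3.1). For large $\eta/\sigma_1$, this bounds $\tilde\sigma_1/\sigma_1$ by a constant times the cube root of the perturbation bound $1+\eta/\sigma_1$. An explicit stream shows that the exponent is optimal. Together these results give the worst case, up to absolute constants, as a function of $m$, $n$, $\tau$ and the index of the singular value (Theorem 3.6).

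Second, define
$$
\nu(s)=\max\{j\ge0:\ \sigma_1\cdots\sigma_j\ge s^j\}. \tag{1.1}
$$
Among all matrices with given singular values, the largest computed rank lies between $\nu(2\tau)$ and $\nu(\tau)$ (Theorems 4.1 and 4.3). The numerical rank is thus not an upper bound, and $\nu(\tau)$ is a valid replacement for it in the count of rank increases. For example, take the tolerance $\tau=10^{-12}$ used in [16]. A matrix with $\sigma_1\le1$ and $\sigma_2\le\tau/2$ can have computed rank $37$, and cannot have computed rank above $40$.

Determinant bounds for greedy Gram–Schmidt processes appear in DeVore, Petrova and Wojtaszczyk [6]. Gilles [9, Theorem 2.4] bounds the residual of pivoted QR by the geometric mean of the leading singular values. Our upper bound on the rank builds on that idea. Those arguments use a subspace spanned by selected columns, a property that singular value truncation destroys. We handle this with a Schur complement invariant, and we supply lower bounds that pass the singular value test.

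Section 2 writes the algorithm as a recursion for a Gram matrix. Section 3 treats the leading singular values and Section 4 the rank. All results concern exact arithmetic.

## 2. The incremental SVD and its two truncations

### 2.1. Notation

The columns of $U$ are $u_1,\dots,u_n$. Singular values and eigenvalues are listed in decreasing order and extended by zeros. The numerical rank $r$ is the number of $\sigma_i$ exceeding $\tau$, and $k$ is the computed rank. We use the Euclidean inner product. The weighted algorithm of [8, 16] is the same algorithm applied to $W^{1/2}U$.

We write $A\preceq B$ if $B-A$ is positive semidefinite. For $A\succeq0$, $\operatorname{pdet}A$ is the product of the positive eigenvalues, with $\operatorname{pdet}0=1$. The letter $C$ and all constants implied by $O(\cdot)$ are absolute. Standard matrix inequalities can be found in [11].

### 2.2. The update in Gram form

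Let $Q\Sigma R^\top$ be the factorization after $\ell$ columns, with any buffer flushed, and put $G_\ell=Q\Sigma^2Q^\top$. The batching in [16] does not change this matrix. Start from $G_0=0$. At step $\ell$, let $d_\ell$ be the orthogonal projection of $u_\ell$ onto $\operatorname{Range}G_{\ell-1}$, and set
$$
e_\ell=u_\ell-d_\ell,\qquad p_\ell=\|e_\ell\|.
$$
If $p_\ell\ge\tau$, let $\mu_\ell^2$ be the smallest positive eigenvalue of $H_\ell=G_{\ell-1}+u_\ell u_\ell^\top$, with unit eigenvector $v_\ell$. The three branches are as follows.

- **(P)** If $p_\ell<\tau$, then $G_\ell=G_{\ell-1}+d_\ell d_\ell^\top$.
- **(E1)** If $p_\ell\ge\tau$ and $\mu_\ell\ge\tau$, then $G_\ell=H_\ell$.
- **(E2)** If $p_\ell\ge\tau$ and $\mu_\ell<\tau$, then $G_\ell=H_\ell-\mu_\ell^2v_\ell v_\ell^\top$.

Thus $\tilde\sigma_i^2=\lambda_i(G_n)$ and $k=\operatorname{rank}G_n$. The algorithm in [16] keeps the first column whatever its norm. It agrees with this recursion when $\|u_1\|\ge\tau$, which holds in all our examples. Section 4.1 comments on the other case.

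We collect some elementary facts; compare [16, §3.3].

**Lemma 2.1.**

(a) Each $\lambda_i(G_\ell)$ is nondecreasing in $\ell$, and every positive eigenvalue of $G_\ell$ is at least $\tau^2$.

(b) In branches (E1) and (E2), $\mu_\ell\le p_\ell$.

(c) Suppose $G_{\ell-1}=G'+G''$, where $G',G''\succeq0$ and $\operatorname{Range}G'$ is orthogonal to both $\operatorname{Range}G''$ and $u_\ell$. Then the step leaves $G'$ unchanged and updates $G''$ as if $G'$ were absent.

*Proof.* Adding a positive semidefinite matrix decreases no eigenvalue. Branch (P) preserves the range. The matrix $H_\ell$ has one more positive eigenvalue than $G_{\ell-1}$, and its last positive eigenvalue is kept exactly when it is at least $\tau^2$. This proves (a) by induction.

The unit vector $e_\ell/p_\ell$ lies in $\operatorname{Range}H_\ell$ and has Rayleigh quotient $p_\ell^2$, which gives (b).

In (c), the block $G'$ does not affect the residual. By (a), it has no positive eigenvalue below $\tau^2$, so it does not affect the second test either. ∎

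Our examples use the following device. Let $P$ be the projector onto the current range. To *trickle* a vector $a$ is to present $N$ copies of $a/\sqrt N$, where
$$
N=\bigl\lfloor\|(I-P)a\|^2/\tau^2\bigr\rfloor+1. \tag{2.1}
$$
Every copy takes branch (P). Hence $UU^\top$ gains $aa^\top$, while $G$ gains $(Pa)(Pa)^\top$. To *feed* a vector is to present it as one column.

### 2.3. Each truncation on its own

Without residual truncation, $G_n\preceq UU^\top$, and nothing is overestimated.

Without singular value truncation, the subspaces are nested. In a basis adapted to them, the output is a block triangular truncation of $U$. The classical logarithmic bound for triangular truncation [13] then gives $\tilde\sigma_1\le C\log(k+1)\,\sigma_1$. The polynomial growth found below therefore requires both truncations.

## 3. Overestimation of the leading singular values

### 3.1. A sixth-power inequality

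Let $\eta^2$ be the sum of $p_\ell^2$ over the steps that take branch (P). Then $\eta^2\le\min\{n\tau^2,\|U\|_F^2\}$.

**Theorem 3.1.** For every $U$ and every $j\le m$,
$$
\sum_{i}\max\{\tilde\sigma_i-\sigma_i,0\}^2\le\eta^2, \tag{3.1}
$$
$$
\sum_{i\le j}\tilde\sigma_i^6\le8\sum_{i\le j}\sigma_i^6+24\,\sigma_1^4\eta^2. \tag{3.2}
$$
In particular, $\tilde\sigma_1\le2\|U\|_2^{2/3}\|U\|_F^{1/3}$.

*Proof.* Inequality (3.1) is a routine perturbation bound. Form $\hat U$ by replacing $u_\ell$ with $d_\ell$ at each (P) step. Then $G_n\preceq\hat U\hat U^\top$ and $\|U-\hat U\|_F=\eta$. Mirsky's inequality $\sum_i(\sigma_i(\hat U)-\sigma_i)^2\le\|U-\hat U\|_F^2$ gives the claim.

For (3.2), we combine the current state with the columns that have not yet arrived. Put
$$
B_\ell=G_\ell+2\sum_{i>\ell}u_iu_i^\top,\qquad \Phi(B)=\sum_{i\le j}\lambda_i(B)^3 .
$$
Then $B_0=2UU^\top$ and $B_n=G_n$. In branches (E1) and (E2), we have $B_\ell\preceq B_{\ell-1}$, so $\Phi$ does not increase.

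Consider a (P) step. Since $d_\ell d_\ell^\top\preceq2u_\ell u_\ell^\top+2e_\ell e_\ell^\top$ and $G_\ell e_\ell=0$,
$$
B_\ell-B_{\ell-1}\preceq2e_\ell e_\ell^\top,\qquad \|B_\ell e_\ell\|\le2\sigma_1^2p_\ell. \tag{3.3}
$$
Let $y_i$ be orthonormal eigenvectors of $B_\ell$ with eigenvalues $\lambda_i$, and put $a_i=y_i^\top B_{\ell-1}y_i\ge0$. By Jensen's inequality and Ky Fan's maximum principle,
$$
\sum_{i\le j}a_i^3\le\sum_{i\le j}y_i^\top B_{\ell-1}^3y_i\le\Phi(B_{\ell-1}).
$$
Convexity of the cube on $[0,\infty)$ and (3.3) now give
$$
\Phi(B_\ell)-\Phi(B_{\ell-1})
\le3\sum_{i\le j}\lambda_i^2(\lambda_i-a_i)
\le6\sum_{i\le j}\lambda_i^2(y_i^\top e_\ell)^2
\le6\|B_\ell e_\ell\|^2
\le24\sigma_1^4p_\ell^2 .
$$
Summing over $\ell$ proves (3.2). For $j=1$, its right-hand side is at most $32\sigma_1^4\|U\|_F^2$. ∎

The proof does not use the rule that selects the branch. Inequalities (3.1) and (3.2) therefore also hold with separate tolerances for the two tests, or with a cap on the rank.

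### 3.2. A cycle that turns the dominant vector

**The idea.** A matrix of bounded norm has bounded energy in each direction. To make a computed eigenvalue $g$ large, we move its eigenvector $y$ through many directions and collect one unit of energy from each.

Turning $y$ toward a direction $z$ requires much energy along $z$, which the data cannot contain. Residual truncation supplies it: if the subspace contains a mixture of $w$ and $z$, a column along $w$ is stored with a component along $z$. After each use we mix a new direction into $w$, so that the data stay bounded, and use singular value truncation to restore the mixture.

One such cycle consumes one dimension and turns $y$ by about $g^{-2}$. Raising $g$ by one costs about $g^2$ dimensions, and reaching $g$ costs about $g^3$.

In this subsection and the next, $0<\tau\le1/2$. We use Lemma 2.1(c) without further mention. Recall that a symmetric $2\times2$ matrix $A$ with $A_{11}>A_{22}$ and $A_{12}>0$ has dominant eigenvector $(\cos\phi,\sin\phi)$, where
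$$
0<\phi<\pi/4,\qquad\tan2\phi=\frac{2A_{12}}{A_{11}-A_{22}}.
$$
The corresponding eigenvalue is $A_{11}+A_{12}\tan\phi$.

**Lemma 3.2.** Let $w,z$ be orthonormal and $h=w+2z$. There are $O(\tau^{-2})$ multiples of $w$, each of norm at most $\sqrt2\,\tau$, that take the state $hh^\top$ to $\gamma qq^\top$, where $q=\cos\alpha\,w+\sin\alpha\,z$. The numbers $\alpha,\gamma$ depend only on $\tau$ and satisfy
$$
\pi/6\le\alpha\le\pi/4,\qquad5\le\gamma<9,\qquad\gamma\sin^2\alpha\le\sqrt{10}. \tag{3.4}
$$

*Proof.* The initial state has the form $\gamma qq^\top$ with $\gamma=5$ and $\tan\alpha=2$. We maintain the conditions
$$
\gamma\ge5,\qquad\tan\alpha\le2,\qquad\gamma\sin\alpha\le2\sqrt5. \tag{3.5}
$$
While $\alpha>\pi/4$, feed $u=(\tau/\sin\alpha)w$. Its residual has norm $\tau$. In the orthonormal basis $q,\ \sin\alpha\,w-\cos\alpha\,z$,
$$
H=\begin{bmatrix}\gamma+\tau^2\cot^2\alpha&\tau^2\cot\alpha\\ \tau^2\cot\alpha&\tau^2\end{bmatrix}.
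$$
The determinant is $\gamma\tau^2$, and the larger eigenvalue $\gamma'$ exceeds $\gamma$. The smaller eigenvalue is therefore below $\tau^2$, and the step takes branch (E2).

The retained eigenvector is $q'=\cos(\alpha-\phi)w+\sin(\alpha-\phi)z$, where
$$
\tan2\phi=\frac{2\tau^2\cot\alpha}{\gamma-\tau^2(1-\cot^2\alpha)}\in\Bigl[\frac{\tau^2}7,\frac{\tau^2}2\Bigr].
$$
Here we used $1/2\le\cot\alpha<1$ and $5\le\gamma\le2\sqrt{10}$. Since $z^\top u=0$,
$$
\gamma'\sin(\alpha-\phi)=z^\top Hq'=\gamma\sin\alpha\cos\phi,
$$
so (3.5) is preserved.

The process stops after $O(\tau^{-2})$ steps. As $\phi\le1/16$, the final angle lies in $[\pi/6,\pi/4]$. The remaining bounds in (3.4) follow from (3.5). ∎

Fix these values of $\alpha$ and $\gamma$. Define $\psi\in(0,\pi/2)$ by
$$
\cos\psi=\tfrac12\tan\alpha\in\bigl[\tfrac1{2\sqrt3},\tfrac12\bigr].
$$
We consider states of the form
$$
G=G_{\mathrm{old}}+g\,yy^\top+hh^\top,\qquad h=w+2z, \tag{3.6}
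$$
where $y,z,w$ are orthonormal vectors in $\ker G_{\mathrm{old}}$.

**Lemma 3.3 (one cycle).** Suppose (3.6) holds with $g\ge20$. Let $0<c\le1$, and let $f\in\ker G_{\mathrm{old}}$ be a unit vector orthogonal to $y,z,w$. Put $q=\cos\alpha\,w+\sin\alpha\,z$, and define $\epsilon\in(0,\pi/4)$ by
$$
\tan2\epsilon=\frac{2c\cos\alpha}{g+c^2-\gamma-\cos^2\alpha}. \tag{3.7}
$$
Let $\Theta$ rotate the plane of $y$ and $q$ through the angle $\epsilon$, from $y$ toward $q$, and fix its orthogonal complement. Write $w'=\Theta w$.

Then there are $O(\tau^{-2})$ columns that lead to a state of the form (3.6) with
$$
y^+=\Theta y,\quad z^+=\Theta z,\quad w^+=\cos\psi\,w'+\sin\psi\,f,\quad g^+=g+c^2+c\cos\alpha\tan\epsilon. \tag{3.8}
$$
These columns satisfy
$$
\sum uu^\top\preceq C\bigl(ww^\top+w'w'^\top+ff^\top+c^2yy^\top\bigr). \tag{3.9}
$$

*Proof.* *Step 1: prepare the mixture.* Use Lemma 3.2 to replace $hh^\top$ by $\gamma qq^\top$.

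*Step 2: turn $y$.* Trickle $w+cy$. Its projection is $\cos\alpha\,q+cy$, so in the basis $y,q$ the active block becomes
$$
\begin{bmatrix}g+c^2&c\cos\alpha\\c\cos\alpha&\gamma+\cos^2\alpha\end{bmatrix}.
$$
Its eigenvectors are $y^+$ and $q'=\Theta q=\cos\alpha\,w'+\sin\alpha\,z^+$. The corresponding eigenvalues are $g^+$ and a number $\gamma'\in[\gamma,\gamma+\cos^2\alpha]$. The remaining columns of the cycle are orthogonal to $y^+$.

*Step 3: add a dimension.* Put $b=\sin\psi\,w'-\cos\psi\,f$. The vectors $y^+,z^+,w^+,b$ are orthonormal, and $w'=\cos\psi\,w^++\sin\psi\,b$. With $h^+=w^++2z^+$ and $\beta=\tan\psi\le2\sqrt3$, the definition of $\psi$ gives
$$
q'=\tfrac12\sin\alpha\,(h^++\beta b).
$$
Feed $\sqrt5\,b$. Since $|b^\top q'|\le\cos\alpha\le\sqrt3/2$, its squared residual is at least $5/4$. Both positive eigenvalues of $\gamma'q'q'^\top+5bb^\top$ are at least $5(1-\sqrt3/2)>1/4$. The step therefore takes branch (E1). The resulting block has range $\operatorname{span}\{h^+,b\}$ and equals
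$$
\omega\,(h^++\beta b)(h^++\beta b)^\top+5bb^\top,
\qquad
\omega=\frac{\gamma'\sin^2\alpha}4\le\frac{\sqrt{10}+1/4}4<\frac78. \tag{3.10}
$$

*Step 4: decouple $b$.* Let $\chi=\sqrt{1-\omega}$ and trickle $5\chi w^+-(\omega\beta/\chi)b$. The projection of $w^+$ is $h^+/5$, so the projected vector is $\chi h^+-(\omega\beta/\chi)b$. Adding its outer product to (3.10) cancels the cross terms. What remains is $h^+h^{+\top}$ plus a positive multiple of $bb^\top$. We absorb the latter into $G_{\mathrm{old}}$ and obtain (3.6) with (3.8).

Step 1 contributes $O(1)\,ww^\top$ to $\sum uu^\top$. Step 2 contributes at most $2ww^\top+2c^2yy^\top$. Steps 3 and 4 use two vectors of bounded norm in $\operatorname{span}\{w',f\}$. This proves (3.9), and (2.1) gives the column count. ∎

### 3.3. Accumulating the gain

We will twice use a consequence of the triangle inequality. If finite nonnegative sequences satisfy $a_{i+1}\le\rho a_i+b_i$ with $0\le\rho<1$, then
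$$
\|(a_i)\|_2\le\frac{a_0+\|(b_i)\|_2}{1-\rho}. \tag{3.11}
$$

**Lemma 3.4.** There is an absolute constant $g_*\ge20$ with the following property. Suppose $G=G_{\mathrm{old}}+g_0y_0y_0^\top$, where $y_0$ is a unit vector in $\ker G_{\mathrm{old}}$ and $g_0\ge g_*$. Let $L=\lceil g_0^2\rceil$, and let $\mathcal F\subset\ker G$ have dimension $L+2$.

Then there is a block $V$ of $O(g_0^2/\tau^2)$ columns in $\operatorname{span}\{y_0\}\oplus\mathcal F$, with $\|V\|_2\le C$, after which the state has a unit eigenvector $y_L\in\operatorname{span}\{y_0\}\oplus\mathcal F$ with eigenvalue $g_L$, where
$$
g_0+1\le g_L\le g_0+3,\qquad|y_0^\top y_L|\le0.95 .
$$

*Proof.* Choose an orthonormal basis $z_0,w_0,f_0,\dots,f_{L-1}$ of $\mathcal F$. Feed $w_0+2z_0$. This takes branch (E1) and produces a state of the form (3.6). Now run $L$ cycles with $c=1/g_0$, using $f_i$ in cycle $i$. The subscript $i$ refers to the state at the start of cycle $i$ and to the rotation made in that cycle.

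*The eigenvalue.* The denominator in (3.7) is at least $g_0-10\ge g_0/2$. Hence $\tan\epsilon_i\le\frac12\tan2\epsilon_i\le2c/g_0\le c$, and (3.8) gives
$$
c^2\le g_{i+1}-g_i\le2c^2.
$$
This proves the bounds on $g_L$. Substituting $g_0\le g_i\le g_0+3$ into (3.7) yields
$$
\epsilon_i=g_0^{-2}\cos\alpha+O(g_0^{-3}). \tag{3.12}
$$

*The norm of $V$.* Let $x$ be a unit vector. Since $\|\Theta_i-I\|_2\le\epsilon_i$ and $\cos\psi\le1/2$,
$$
|x^\top w_{i+1}|\le\tfrac12|x^\top w_i|+\tfrac12\epsilon_i+|x^\top f_i|. \tag{3.13}
$$
We have $\sum_i(x^\top f_i)^2\le1$ and $\sum_i\epsilon_i^2=O(g_0^{-2})$. Thus (3.11) gives $\sum_i(x^\top w_i)^2=O(1)$. By (3.9),
$$
\|V^\top x\|^2\le5+C\sum_{i<L}\bigl((x^\top w_i)^2+\epsilon_i^2+(x^\top f_i)^2+c^2\bigr)=O(1).
$$

*The angle.* Take $x=y_0$ in (3.13). This vector is orthogonal to $w_0$ and to every $f_i$, so $y_0^\top w_i=O(g_0^{-2})$ for all $i$. Put $Y_i=y_0^\top y_i$ and $Z_i=y_0^\top z_i$. The expansion
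$$
\Theta_i=I+\epsilon_i(q_iy_i^\top-y_iq_i^\top)+O(\epsilon_i^2)
$$
gives
$$
Y_{i+1}=Y_i+\epsilon_i\sin\alpha\,Z_i+O(g_0^{-4}),\qquad
Z_{i+1}=Z_i-\epsilon_i\sin\alpha\,Y_i+O(g_0^{-4}).
$$
So each cycle rotates $(Y_i,Z_i)$ through the angle $\epsilon_i\sin\alpha$, with an error $O(g_0^{-4})$. Rotations do not amplify these errors, and $(Y_0,Z_0)=(1,0)$. By (3.12),
$$
Y_L=\cos\Bigl(\sin\alpha\sum_{i<L}\epsilon_i\Bigr)+O(g_0^{-2})=\cos(\sin\alpha\cos\alpha)+O(g_0^{-1}).
$$
Since $\sqrt3/4\le\sin\alpha\cos\alpha\le1/2$, the main term lies in $(0,0.91)$. It remains to take $g_*$ large enough. ∎

**Proposition 3.5.** There is an absolute constant $C_0\ge1$ such that, for every $0<\tau\le1/2$ and every integer $N\ge1$, some matrix $U$ with at most $C_0N^3$ rows and $C_0N^3/\tau^2$ columns satisfies
$$
\|U\|_2\le C_0,\qquad\tilde\sigma_1\ge\sqrt N .
$$

*Proof.* Feed $\sqrt{g_*}\,y^{(0)}$ for a unit vector $y^{(0)}$. Apply Lemma 3.4 $N$ times, each time to the eigenvector just produced. Use subspaces $\mathcal F_0,\dots,\mathcal F_{N-1}$ that are orthogonal to each other and to $y^{(0)}$. Call the successive eigenvectors $y^{(1)},\dots,y^{(N)}$.

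The final eigenvalue is at least $N$. All the tracked eigenvalues are at most $g_*+3N$, so we use $O(N^3)$ dimensions and $O(N^3/\tau^2)$ columns.

Let $\Pi_i$ be the orthogonal projector onto $\mathcal F_i$. For a unit vector $x$,
$$
|x^\top y^{(i+1)}|\le0.95\,|x^\top y^{(i)}|+\|\Pi_ix\|,\qquad\sum_i\|\Pi_ix\|^2\le1 .
$$
By (3.11), $\sum_i(x^\top y^{(i)})^2=O(1)$. Block $i$ has bounded norm, and its columns lie in $\operatorname{span}\{y^{(i)}\}\oplus\mathcal F_i$. Therefore
$$
\|U^\top x\|^2\le g_*+C\sum_{i<N}\bigl((x^\top y^{(i)})^2+\|\Pi_ix\|^2\bigr)=O(1).\qquad∎
$$

### 3.4. The worst case

**Theorem 3.6.** There are absolute constants $c_0,\tau_0>0$ with the following property. Let $j\ge1$, $m\ge2j$, $n\ge5j$ and $0<\tau\le\tau_0$, and put $M=\min\{m,n\tau^2\}/j$. Then
$$
c_0\min\{M^{1/2},M^{1/6}\}\ \le\sup_{U\in\mathbb R^{m\times n},\ \|U\|_2\le1}(\tilde\sigma_j-1)\ \le\ 2\min\{M^{1/2},M^{1/6}\}.
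$$

*Proof.* *Upper bound.* We have $\eta^2\le jM$. Inequality (3.1) gives $\tilde\sigma_j-1\le M^{1/2}$. If $M\ge1$, inequality (3.2) gives $\tilde\sigma_j^6\le8+24M\le32M$.

*Lower bound.* It suffices to treat $j=1$. Indeed, by Lemma 2.1(c), the direct sum of $j$ copies of an example of size $\lfloor m/j\rfloor\times\lfloor n/j\rfloor$ repeats each computed singular value $j$ times. Set $\tau_0=1/(2C_0)$.

Suppose first that $M$ is large. Apply Proposition 3.5 with tolerance $C_0\tau$ and $N=\lfloor(M/C_0)^{1/3}\rfloor$. Divide the matrix by $C_0$, and append zero rows and columns to reach size $m\times n$. At tolerance $\tau$ this gives $\tilde\sigma_1\ge\sqrt N/C_0$. The lower bound follows for all $M\ge M_0$, where $M_0$ is an absolute constant.

For $M<M_0$ we use two rows. Put $\xi=\frac12\min\{1,\sqrt{n-4}\,\tau\}$ and $a=(1/2,\xi)^\top$. Feed, in order:

1. the column $(\tau,0)^\top$;
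2. $n-4$ copies of $a/\sqrt{n-4}$;
3. the column $(0,\tau)^\top$;
4. the two columns of $\bigl((1-\tau^2)I-aa^\top\bigr)^{1/2}$.

The square root exists because $\|a\|^2\le1/2$ and $\tau\le1/2$. The columns in items 1 and 3 take branch (E1), and all others take branch (P). Hence
$$
UU^\top=I,\qquad G_n=I-\begin{bmatrix}0&\xi/2\\ \xi/2&\xi^2\end{bmatrix}.
$$
The Rayleigh quotient of $G_n$ at $(1,-1)^\top$ is $1+\xi/2-\xi^2/2\ge1+\xi/4$. Therefore
$$
\tilde\sigma_1-1\ge\frac\xi{10}\ge\frac{\min\{1,M^{1/2}\}}{20\sqrt5},
$$
which suffices for $M<M_0$. ∎

*Remark 3.7.* Some columns in these examples have residual norm exactly $\tau$, but the conclusions do not depend on how ties are broken. A sufficiently small decrease of the tolerance preserves all of the finitely many decisions and makes every comparison strict.

## 4. Overestimation of the rank

By Theorem 3.1, a large ratio $\tilde\sigma_1/\sigma_1$ requires both $\sqrt n\,\tau$ and $\|U\|_F$ to be much larger than $\sigma_1$. The rank, in contrast, can be overestimated on short streams with rapidly decaying singular values.

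### 4.1. A determinant inequality

**Theorem 4.1.** The computed rank satisfies $\sigma_1\cdots\sigma_k\ge\tau^k$. Thus $k\le\nu(\tau)$, and there are at most $\nu(\tau)$ steps of type (E1).

*Proof.* We construct matrices $K_\ell\succeq0$ with the same range as $G_\ell$ such that
$$
K_\ell\preceq G_\ell,\qquad K_\ell\preceq\sum_{i\le\ell}u_iu_i^\top,\qquad\operatorname{pdet}K_\ell\ge\tau^{2\operatorname{rank}G_\ell}. \tag{4.1}
$$
At $\ell=n$, the last two inequalities give $\tau^{2k}\le\operatorname{pdet}K_n\le\sigma_1^2\cdots\sigma_k^2$.

Set $K_0=0$. In branch (P), set $K_\ell=K_{\ell-1}$.

In the other branches, put $K'=K_{\ell-1}+u_\ell u_\ell^\top$. This matrix has the same range as $H_\ell$, and it is bounded above by both $H_\ell$ and $\sum_{i\le\ell}u_iu_i^\top$. In an orthonormal basis of $\operatorname{Range}G_{\ell-1}$ followed by $e_\ell/p_\ell$, it is
$$
\begin{bmatrix}K_{\ell-1}+d_\ell d_\ell^\top&p_\ell d_\ell\\p_\ell d_\ell^\top&p_\ell^2\end{bmatrix}.
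$$
Hence $\operatorname{pdet}K'=p_\ell^2\operatorname{pdet}K_{\ell-1}$. In branch (E1), the choice $K_\ell=K'$ therefore satisfies (4.1).

In branch (E2), write $v=v_\ell$ and set
$$
K_\ell=K'-\frac{K'vv^\top K'}{v^\top K'v}.
$$
In an orthonormal basis of $\operatorname{Range}H_\ell$ ending with $v$, this is the Schur complement of the last diagonal entry of $K'$, bordered by zeros. So $0\preceq K_\ell\preceq K'$, and the range of $K_\ell$ is $\operatorname{Range}H_\ell\cap v^\perp=\operatorname{Range}G_\ell$. With $\Pi=I-vv^\top$,
$$
K_\ell=\Pi K_\ell\Pi\preceq\Pi H_\ell\Pi=G_\ell .
$$
Finally, Lemma 2.1(b) gives $v^\top K'v\le v^\top H_\ell v=\mu_\ell^2\le p_\ell^2$. Thus
$$
\operatorname{pdet}K_\ell=\frac{p_\ell^2\operatorname{pdet}K_{\ell-1}}{v^\top K'v}\ge\operatorname{pdet}K_{\ell-1}.
$$
The rank has not changed, so (4.1) holds. ∎

If a first column with $0<\|u_1\|<\tau$ is kept, as in [16], the same proof started from $K_1=u_1u_1^\top$ gives $\sigma_1\cdots\sigma_k\ge\|u_1\|\tau^{k-1}$. Theorem 3.1 is unaffected by this convention.

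### 4.2. Matching streams for every spectrum

A column with a large residual can fail the singular value test because its projection is large too. The next lemma shows that it passes if its projection has been supplied in advance.

**Lemma 4.2.** Let $s\ge\tau$ and $\kappa>0$, and suppose that the positive eigenvalues of the state $G$ are at least $s^2$. Let $u$ have projection $d$ and residual $e$, with $\|e\|^2=(1+1/\kappa)s^2$. Trickle any vector whose projection is $\sqrt\kappa\,d$, and then feed $u$. The last step takes branch (E1), and the positive eigenvalues of the new state are at least $s^2$.

*Proof.* Since $e=u-d$, the Cauchy–Schwarz inequality gives $ee^\top\preceq(1+1/\kappa)(uu^\top+\kappa dd^\top)$. If $P$ projects onto $\operatorname{Range}G$, then
$$
H=G+\kappa dd^\top+uu^\top\succeq s^2\bigl(P+ee^\top/\|e\|^2\bigr).
$$
The matrix in parentheses is the projector onto $\operatorname{Range}H$. ∎

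We also use the geometric mean decomposition of Jiang, Hager and Li [12]. It implies that any finite list of positive numbers is the list of singular values of a real upper triangular matrix whose diagonal entries all equal their geometric mean.

**Theorem 4.3.** Let $\sigma_1\ge\dots\ge\sigma_m>0$ and $\tau\le s\le\sigma_1/2$. There is a matrix with these singular values, with $m$ rows and at most $(2s^2/\tau^2+3)m$ columns, for which at least $\nu(2s)$ computed singular values are at least $s$. In particular, some such matrix with at most $5m$ columns has computed rank at least $\nu(2\tau)$.

*Proof.* Write $\nu=\nu(2s)$ and $\bar\sigma=(\sigma_1\cdots\sigma_\nu)^{1/\nu}\ge2s$. Choose an upper triangular $T\in\mathbb R^{\nu\times\nu}$ with diagonal entries $2s$ and singular values $(2s/\bar\sigma)\sigma_i$, $i\le\nu$. Pad it with zero rows so that its columns $t_1,\dots,t_\nu$ lie in $\mathbb R^m$.

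Feed $t_1$. For $j=2,\dots,\nu$, trickle $t_j/\sqrt2$ and then feed $t_j/\sqrt2$. By induction, the range before stage $j$ is spanned by the first $j-1$ coordinate vectors. The squared residual of $t_j/\sqrt2$ is then $2s^2$, and Lemma 4.2 applies with $\kappa=1$. After stage $\nu$, the state has $\nu$ eigenvalues that are at least $s^2$. Each stage uses at most $2s^2/\tau^2+2$ columns.

The outer products of the columns presented so far sum to $TT^\top$. Keep the eigenvectors of $TT^\top$ and raise its eigenvalues to $\sigma_1^2,\dots,\sigma_m^2$, obtaining a matrix $A\succeq TT^\top$. Feed the $m$ columns of $(A-TT^\top)^{1/2}$. Now $UU^\top=A$, and by Lemma 2.1(a) no computed singular value has decreased. ∎

The case $s>\tau$ shows that the extra singular values need not lie close to the tolerance.

*Remark 4.4 (geometric decay).* Let $\sigma_i=\rho^{i-1}$ with $0<\rho<1$, and suppose $\tau\le1/2$ and $m\ge2r+1$. Put $\Lambda=\log\tau/\log\rho$. The geometric mean of the first $j$ singular values is $\rho^{(j-1)/2}$, so
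$$
r=\lceil\Lambda\rceil,\qquad\nu(\tau)=\lfloor2\Lambda\rfloor+1,\qquad\nu(2\tau)=\Bigl\lfloor2\Lambda-\frac{2\log2}{\log(1/\rho)}\Bigr\rfloor+1 .
$$
The worst-case computed rank therefore differs from $2r$ by at most a constant depending only on $\rho$.

### 4.3. Data of numerical rank one

The last example shows that the computed rank is not bounded by any function of $r$, even when the singular values are well separated from the tolerance.

**Proposition 4.5.** Let $0<\theta<1$ and $k\ge2$. A matrix with $\sigma_2\le\theta\tau$ and computed rank $k$ must have $\sigma_1\ge\theta^{1-k}\tau$. Conversely, there is such a matrix with at most $k(k+2)$ columns and
$$
\sigma_1\le\sqrt{3(k+1)}\;\theta^{1-k}\tau .
$$

*Proof.* The first statement follows from Theorem 4.1. For the second, scale so that $\tau=1$, and put $p^2=1+1/k$. Choose orthonormal vectors $x,w_1,\dots,w_k$, and define $a_j>0$ and $t_j$ by
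$$
\theta^2+\sum_{i\le j}a_i^2=\theta^2(p/\theta)^{2j},\qquad t_j=a_jx+\theta w_j .
$$
The Gram determinant of $t_1,\dots,t_j$ is $\theta^{2j}\bigl(1+\theta^{-2}\sum_{i\le j}a_i^2\bigr)=p^{2j}$. Hence each $t_j$ has distance $p$ from the span of its predecessors.

Feed $t_1$. For $j=2,\dots,k$, trickle $\sqrt k\,a_jx$ and then feed $t_j$. Since $w_j$ is orthogonal to $t_1,\dots,t_{j-1}$, the vectors $a_jx$ and $t_j$ have the same projection onto their span. Lemma 4.2 with $s=1$ and $\kappa=k$ shows inductively that each $t_j$ raises the rank. Each trickled vector has squared residual $k(p^2-\theta^2)<k+1$, so each stage uses at most $k+2$ columns.

The nonzero columns of $(I-xx^\top)U$ are $\theta w_1,\dots,\theta w_k$. Thus $\sigma_2\le\theta$, and
$$
\sigma_1^2\le\theta^2+(k+1)\sum_{j\le k}a_j^2\le(k+1)\theta^{2-2k}p^{2k}\le3(k+1)\theta^{2-2k}.\qquad∎
$$

Fix $\theta$. Among matrices with $\sigma_1\le1$ and $\sigma_2\le\theta\tau$, the largest computed rank is therefore
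$$
(1+o(1))\,\frac{\log(1/\tau)}{\log(1/\theta)}\qquad(\tau\to0).
$$
In particular, $\nu(\tau)$ in Theorem 4.1 cannot be replaced by $\nu(\delta\tau)$ for any constant $\delta>1$. For $\theta=1/2$ and $\tau=10^{-12}$, the inequalities $\sqrt{114}\cdot2^{36}<10^{12}<2^{40}$ give the numbers $37$ and $40$ quoted in the introduction.

## Conclusion

When residual truncation and singular value truncation are combined, the computed singular values are no longer lower bounds for the true ones. The worst-case excess of the computed norm follows the rate $\sqrt n\,\tau$ until it reaches the size of the data. It then follows the cube root of that rate until it saturates at order $m^{1/6}$. The worst-case computed rank is governed by the geometric means of the singular values, and a priori estimates of storage and of the number of rank increases should use $\nu(\tau)$ in place of the numerical rank.

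Two questions remain open. We have not determined whether the factor two in Theorem 4.3 is the best constant valid for all spectra. Our lower bounds also use carefully ordered columns, and we do not know how much of the overestimation persists for snapshots of a smooth trajectory.
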